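\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\W}{{\bm W}}
\newcommand{\U}{{\bm U}}
\newcommand{\et}{{\bm\eta}}
\newcommand{\De}{{\bm\Delta}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\begin{center}
{\large\bf An elementary proof of asymptotic normality in ROC curve analysis with non-ignorable missing disease status}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\noindent
Hu, Yu and Li proposed likelihood-based estimators of the receiver operating characteristic (ROC) curve and the area under it (AUC) for data with non-ignorable missing disease status, and showed that they are asymptotically normal. This article gives a short, elementary proof of that theorem and of the identifiability result on which it rests. Both limit laws follow from one inequality, obtained by bounding a fourth moment in each of about $n^{3/5}$ cells. The proof uses no empirical process theory, $U$-statistics, or functional delta method. When the biomarker is continuous given the covariates, three of the six original regularity conditions can be dropped. An example shows that marginal continuity alone is not enough.
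\end{quotation}}
\hrule

\section{Introduction}

The accuracy of a diagnostic biomarker is determined by its cumulative distribution functions (cdfs) $F_0$ among the healthy and $F_1$ among the diseased. It is usually reported through the ROC curve and the AUC,
\[
ROC(s)=1-F_1\{F_0^{-1}(1-s)\},\quad 0<s<1,\qquad AUC=\int F_0\,dF_1,
\]
where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$.

In many studies only some patients have their disease status verified, and the chance of verification depends on that status. \citet{LZ} estimated the AUC in this setting from two logistic regressions. \citet{YKP} placed the disease model on the verified patients and used an instrumental variable. Under the latter pair of models, \citet{HYL} obtained identifiability without an instrument (their Theorem~1). Their main result (their Theorem~2) is that the ROC curve and AUC estimators based on maximum likelihood are asymptotically normal.

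These estimators are nonlinear functions of two weighted empirical cdfs, and the weights are estimated from the same sample. There are two established ways to linearize such statistics. The first combines a Donsker theorem, the functional delta method, and the Hadamard differentiability of the Wilcoxon and quantile maps \citep[Chapters 19--21]{vdV}; see \citet{HT} and \citet{HL} for empirical process treatments of ROC curves. The second treats the two estimators separately. The AUC is handled by projecting a $U$-statistic, as in \citet{TCA}. The ROC curve needs a representation of the estimated quantile \citep{Bah,Gho} and control of the other cdf at that random point. The proofs of \citet{HYL} are in a supplement that we have not seen, so we compare our argument with these two routes.

We simplify the argument in three ways. First, a single inequality, Proposition~\ref{cdf}(b), replaces all the tools just listed. Its proof is a fourth-moment calculation, and every nonlinear remainder is bounded by substituting a function into it. Second, one application of Rolle's theorem gives both identifiability and the nonsingularity of the Fisher information. Third, writing the model in log-linear form shows that second moments provide all the domination that the likelihood needs. The only limit theorems used are the law of large numbers, including its uniform version on a compact parameter set, and the multivariate central limit theorem.

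Several ingredients are borrowed. Controlling an empirical cdf on a fine grid is the idea of \citet{Bah}; \citet{Wen} does so with fourth moments, and \citet{Stu} has much sharper results on small intervals. Variation norms were used to bound remainders by \citet{Dud}. Error bounds relative to $n^{-1/2}$ plus the size of the increment appear in \citet{Hub} and \citet{PP}. Our contribution is to combine these ideas into one bound that tolerates estimated weights and serves both estimators.

Section~\ref{method} describes the model and the estimators, and Section~\ref{asym} states the inequality and the main theorem. Section~\ref{example} examines the continuity assumption, and Section~\ref{concl} concludes. The conditions are listed in the Appendix, and the supplementary material after it contains all the proofs.

\section{Estimation method}\label{method}

\subsection{Model setup}

Let $Y\in\{0,1\}$ be the disease status, $X$ the biomarker, and $\bm V$ the covariates, and put $\W=(1,X,\bm V^T)^T$. The status is seen when $R=1$ and missing when $R=0$, so the data are $n$ independent copies of $(\W,R,RY)$. The disease and verification models are
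\[
P(Y=1\mid\W,R=1)=\frac1{1+\exp(\bm\mu^T\W)},\qquad
P(R=1\mid\W,Y)=\frac1{1+\exp(\bm\psi^T\W+\beta Y)}.
\]
Write $\bm\theta=(\bm\mu^T,\beta)^T\in\mathbb R^{k_1}$ and $\et=(\bm\theta^T,\bm\psi^T)^T\in\mathbb R^{k_2}$. A subscript $0$ on a parameter marks its true value.

The two models specify three odds in the $2\times2$ table of $(Y,R)$. They are therefore equivalent to the following log-linear model, of the kind used by \citet{BL}:
\begin{equation}\label{loglin}
P(Y=y,R=r\mid\W)\ \propto\ \exp\{(1-y)\bm\mu^T\W+(1-r)(\beta y+\bm\psi^T\W)\}.
\end{equation}
In particular, given $\W$, the three observable outcomes $(R=1,Y=1)$, $(R=1,Y=0)$, and $R=0$ have probabilities in the ratio
\begin{equation}\label{odds}
1\ :\ e^{\bm\mu^T\W}\ :\ e^{\bm\psi^T\W}\big(e^{\bm\mu^T\W}+e^\beta\big).
\end{equation}

\subsection{Identifiability of model parameters}

We call $\et_0$ identifiable in a set if no other point of the set gives the same law of the observed data. Let $T=\bm\mu_0^T\W$.

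\begin{theorem}\label{ident}
(a) Under Condition C1(i), $\et_0$ is identifiable in $\mathbb R^{k_2}$ if and only if there is no $\beta\ne\beta_0$ for which $\log\{(e^T+e^\beta)/(e^T+e^{\beta_0})\}$ is almost surely a linear function of $\W$.

(b) Under Condition C1, $\et_0$ is identifiable in $\mathbb R^{k_2}$. If C6 also holds, then the Fisher information $\bm J$ at $\et_0$ is positive definite, so C4 holds.
\end{theorem}

Section~\ref{p-ident} gives the proof. Part (a) is the form taken here by the criteria of \citet[Proposition~1]{LLQ} and \citet[Theorem~1 and Example~2]{BCMI}. The first assertion of (b) is Theorem~1 of \citet{HYL}, with the continuity of $X$ made precise as in the Appendix.

\subsection{Estimation of model parameters}

Let $\ell_i(\et)$ be the log-probability, under \eqref{odds}, of the outcome of individual $i$ given $\W_i$. Then $l_n=\sum_i\ell_i$ is the log-likelihood of \citet{HYL}. Let $\hat\et$ be a measurable maximizer of $l_n$ over the parameter space $\bm\Theta$, and let $\bm Z_{n1}=n^{-1}\nabla l_n(\et_0)$.

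\begin{proposition}\label{mle}
Assume C2, C4, and C6, and let $\et_0$ be identifiable in $\bm\Theta$. Then $E\bm Z_{n1}=\bm0$ and
\[
\hat\et-\et_0=\bm J^{-1}\bm Z_{n1}+o_p(n^{-1/2})=O_p(n^{-1/2}).
\]
\end{proposition}

The proof, in Section~\ref{p-mle}, is the classical one.

\subsection{Estimation of ROC curve and AUC}

Put $\U=(\W^T,R-1)^T$. By \eqref{loglin},
\[
P(Y=1\mid\W,R)=g(\U;\bm\theta):=\{1+\exp(\bm\theta^T\U)\}^{-1}.
\]
Let $g_i=g(\U_i;\bm\theta_0)$, $w_{1i}=g_i$, and $w_{0i}=1-g_i$, and let $\lambda_1=\lambda=P(Y=1)$ and $\lambda_0=1-\lambda$. Conditioning on $(\W,R)$ shows that, for bounded measurable $\varphi$ and $j=0,1$,
\begin{equation}\label{tower}
E\{w_{ji}\varphi(X_i)\}=E\{I(Y=j)\varphi(X)\}=\lambda_j\int\varphi\,dF_j .
\end{equation}
Define $\hat g_i$ and $\hat w_{ji}$ by replacing $\bm\theta_0$ with $\hat{\bm\theta}$. The estimators of \citet{HYL} are
\[
\hat F_j(x)=\frac{\sum_i\hat w_{ji}I(X_i\le x)}{\sum_i\hat w_{ji}},\quad
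\widehat{ROC}(s)=1-\hat F_1\{\hat F_0^{-1}(1-s)\},\quad
\widehat{AUC}=\int\hat F_0\,d\hat F_1 .
\]

\section{Asymptotic properties}\label{asym}

Write $D_j=\hat F_j-F_j$, $\De=\hat{\bm\theta}-\bm\theta_0$, and $\dot g=\partial g(\U;\bm\theta_0)/\partial\bm\theta$. The total variation $\TV(\varphi)$ is the supremum of $\sum_k|\varphi(x_{k+1})-\varphi(x_k)|$ over finite increasing sequences.

\begin{proposition}\label{cdf}
Assume that $X$ has a continuous cdf, that C6 holds, and that $\De=O_p(n^{-1/2})$. Let $j\in\{0,1\}$.

(a) For each fixed bounded measurable $\varphi$ with $\int\varphi\,dF_j=0$,
\begin{equation}\label{linear}
\lambda_j\int\varphi\,dD_j=\frac1n\sum_{i=1}^nw_{ji}\varphi(X_i)+(2j-1)E\{\dot g\,\varphi(X)\}^T\De+o_p(n^{-1/2}).
\end{equation}
Moreover, $\int|D_0|\,dF_1=O_p(n^{-1/2})$.

(b) There are random variables $\delta_n=o_p(1)$ such that, simultaneously for all $\varphi$ of bounded variation,
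\begin{equation}\label{key}
\left|\int\varphi\,dD_j\right|\le\delta_n\left\{\int|\varphi|\,dF_j+\frac{\TV(\varphi)}{\sqrt n}\right\}.
\end{equation}
\end{proposition}

Section~\ref{p-cdf} gives the proof. Since $\delta_n$ does not depend on $\varphi$, we may choose $\varphi$ in \eqref{key} after seeing the data. We will take $\varphi=D_0$ for the AUC, and indicators of intervals for the ROC curve.

To state the main theorem, fix $s\in(0,1)$, let $\xi=F_0^{-1}(1-s)$, and define
\begin{align*}
h_1(x)&=F_0(x)-AUC,& h_2(x)&=1-F_1(x)-AUC,\\
h_3(x)&=I(x\le\xi)-F_0(\xi),& h_4(x)&=I(x\le\xi)-F_1(\xi).
\end{align*}
Set $\bm E_k=E\{\dot g\,h_k(X)\}$ and $\bm Z_n=(\bm Z_{n1}^T,Z_{n2},Z_{n3},Z_{n4},Z_{n5})^T$, where
\[
(Z_{n2},Z_{n3},Z_{n4},Z_{n5})=\frac1n\sum_{i=1}^n\big(w_{1i}h_1(X_i),\ w_{0i}h_2(X_i),\ w_{0i}h_3(X_i),\ w_{1i}h_4(X_i)\big).
\]
Let $\bm\Sigma_Z$ be the covariance matrix of $\sqrt n\bm Z_n$, and let $\bm I_{k_2,k_1}$ consist of the first $k_1$ columns of the identity matrix of order $k_2$.

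\begin{theorem}\label{main}
Assume C1, C2, and C6. More generally, assume C1(i), C2, C4, and C6, and let $\et_0$ be identifiable in $\bm\Theta$.

(a) We have $\sqrt n(\widehat{AUC}-AUC)\overset d\to N(0,\bm H_1^T\bm\Sigma_Z\bm H_1)$.

(b) If $\rho=ROC'(s)$ exists and is finite, then $\sqrt n\{\widehat{ROC}(s)-ROC(s)\}\overset d\to N(0,\bm H_2^T\bm\Sigma_Z\bm H_2)$. This applies, with $\rho=f_1(\xi)/f_0(\xi)$, whenever the derivatives $f_j(\xi)=F_j'(\xi)$ exist and $f_0(\xi)>0$.

Here
\[
\bm H_1=\begin{pmatrix}\bm J^{-1}\bm I_{k_2,k_1}\left(\frac{\bm E_1}\lambda-\frac{\bm E_2}{1-\lambda}\right)\\ 1/\lambda\\ 1/(1-\lambda)\\0\\0\end{pmatrix},\qquad
\bm H_2=\begin{pmatrix}\bm J^{-1}\bm I_{k_2,k_1}\left(-\frac{\bm E_4}\lambda-\frac{\rho\bm E_3}{1-\lambda}\right)\\0\\0\\ \rho/(1-\lambda)\\-1/\lambda\end{pmatrix}.
\]
\end{theorem}

Section~\ref{p-main} gives the proof. The estimators and variances are exactly those of Theorem~2 of \citet{HYL}. The requirement on $f_0$ and $f_1$ is implicit there, since the variance contains $f_1(\xi)/f_0(\xi)$. We do not need the densities to be continuous. That only their ratio should matter is also noted by \citet{HL}.

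\section{An example on the continuity condition}\label{example}

The original Condition C1 asks for a continuous biomarker, without saying whether this is meant marginally or given $\bm V$. Under the purely marginal reading, which is C1(i), both original theorems fail.

Let $t=e^X$ have density proportional to $(1+t)(1+2t)$ on $(0,1)$, let $V=\log\{(1+3t)/(1+t)\}$, and take $\bm\mu^T\W=-X$. Since $X$ is unbounded and $V$ is bounded and nonconstant, C1(i) holds. Consider two parameter values:
\[
\text{(A)}\quad\beta=0,\ \ \bm\psi^T\W=V;\qquad\qquad\text{(B)}\quad\beta=\log3,\ \ \bm\psi=\bm0.
\]
Both turn \eqref{odds} into $1:t^{-1}:(t^{-1}+3)$, so they give the same observed law. By \eqref{loglin}, however, the odds of disease given $X$ are $t$ under (A) and $2t$ under (B). The densities of $t$ among the healthy and the diseased are thus proportional to $1+2t$ and $t(1+2t)$ under (A), and to $1+t$ and $t(1+t)$ under (B). The two AUCs are
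\[
\frac37\int_0^1(t+t^2)(t+2t^2)\,dt=\frac{89}{140}
\quad\text{and}\quad
\frac25\int_0^1(2t+t^2)(t+t^2)\,dt=\frac{97}{150},
\]
so no estimator is consistent under both.

The other original conditions hold when $\bm\Theta$ is a large closed ball. All moments of $\W$ are finite, which gives C3, C5, and C6 (see Section~\ref{p-mle}). If C4 failed, then by \eqref{null} below $e^\beta t/(1+e^\beta t)$ would be a linear combination of $1$, $\log t$, and $V$. This is impossible, because its derivative in $t$ has a double pole and theirs have only simple poles.

Thus something beyond C1(i) is needed. Our C1 is weaker than the conditional reading. Moreover, the general form of Theorem~\ref{main} covers every reading of C1 under which the original identifiability theorem is true.

\section{Conclusion}\label{concl}

We have derived both limit laws of \citet{HYL} from inequality \eqref{key}. The inequality holds because $\hat F_j$ has uniformly small relative error on cells of probability $o(n^{-1/2})$. Estimating and normalizing the weights do not disturb this property, so neither step needs its own equicontinuity argument. Like the original theorem, our result is pointwise in $s$ and assumes that the two models are correct.

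\section*{Appendix: Regularity conditions}

The numbering follows \citet{HYL}.
\begin{enumerate}
\item[C1.] (i) The cdf of $X$ is continuous; $\bm b^T\W=0$ almost surely only for $\bm b=\bm0$; and the coefficient of $X$ in $\bm\mu_0^T\W$ is nonzero.

(ii) With positive probability, the conditional law of $X$ given $\bm V$ is not concentrated on three or fewer points.
\item[C2.] The set $\bm\Theta$ is compact and contains $\et_0$ in its interior.
\item[C4.] The matrix $\bm J=E\{\nabla\ell_1(\et_0)\nabla\ell_1(\et_0)^T\}$ is finite and positive definite.
\item[C6.] $E\|\W\|^2<\infty$.
\end{enumerate}
If $X$ is continuous given $\bm V$, then C1(ii) and the first clause of C1(i) hold. We do not use the original C3 or C5. The former consists of Wald's integrability conditions on the likelihood, whose clauses about $\|\et\|\to\infty$ are void on a compact set. The latter asks for an integrable local bound on the third derivatives of $\ell_1$.

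\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Theorem \ref{ident}}\label{p-ident}

(a) The values $\et$ and $\et_0$ give the same observed law exactly when their ratios \eqref{odds} agree almost surely. By C1(i), this means that $\bm\mu=\bm\mu_0$ and
\begin{equation}\label{same}
\log\frac{e^T+e^\beta}{e^T+e^{\beta_0}}=(\bm\psi_0-\bm\psi)^T\W\quad\text{almost surely}.
\end{equation}
If $\beta=\beta_0$, this forces $\bm\psi=\bm\psi_0$. Part (a) follows.

(b) We first prove a claim. \emph{Let $q'(t)=\kappa e^t/\{(e^t+A)(e^t+B)\}$ with $A,B>0$. If $q(T)$ is almost surely a linear function of $\W$, then $\kappa=0$.}

By C1(ii), for some value of $\bm V$ the identity holds at four values of $X$. With $\bm V$ fixed, $T$ is a nonconstant affine function of $X$. Hence $q$ meets a line, of slope $c$ say, at four points. By Rolle's theorem, $q'=c$ at three points. The polynomial $c(u+A)(u+B)-\kappa u$ then has three roots and degree at most two, so $c=\kappa=0$.

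Applied to \eqref{same}, the claim gives $\kappa=e^{\beta_0}-e^\beta=0$. This proves identifiability.

Under C6, $\bm J$ is finite by the first paragraph of Section~\ref{p-mle}. Suppose that $\bm b^T\bm J\bm b=0$, where $\bm b=(\bm b_\mu^T,b_\beta,\bm b_\psi^T)^T$. Each of the three outcomes has positive probability given $\W$. So, almost surely, all three log-probabilities have derivative zero at $\et_0$ in the direction $\bm b$, and so do the logarithms of the ratios \eqref{odds}. This gives first $\bm b_\mu=\bm0$ and then
\begin{equation}\label{null}
b_\beta\,\frac{e^{\beta_0}}{e^T+e^{\beta_0}}=-\bm b_\psi^T\W\quad\text{almost surely}.
\end{equation}
The claim, with $A=B=e^{\beta_0}$ and $\kappa=-b_\beta e^{\beta_0}$, gives $b_\beta=0$. Hence $\bm b_\psi=\bm0$. \qed

\subsection{Proof of Proposition \ref{mle}}\label{p-mle}

The exponent in \eqref{loglin} has the form $\et^T\bm a_{yr}$ with $\|\bm a_{yr}\|\le\sqrt2\|\W\|$. Thus the log-likelihood of one individual is a difference of two functions $\log\sum\exp(\et^T\bm a_{yr})$. The first sum runs over the cells compatible with the observation, and the second over all four cells. The successive derivatives of such a function are the mean, covariance, and third central moments of a distribution on the vectors $\bm a_{yr}$. Hence, on $\bm\Theta$, the log-likelihood is bounded by a constant times $\|\W\|$, and its derivatives of order $k=1,2,3$ by a constant times $\|\W\|^k$. This proof uses only $k\le2$.

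Differentiating twice the identity that the three conditional probabilities sum to one, and taking expectations, gives $E\nabla\ell_1(\et_0)=\bm0$ and $E\nabla^2\ell_1(\et_0)=-\bm J$. In particular, $\bm Z_{n1}=O_p(n^{-1/2})$.

We use the uniform law of large numbers \citep[Lemma~2.4]{NM}: if $f(z,\et)$ is measurable in $z$, continuous in $\et$ on a compact set, and bounded in norm by an integrable function of $z$, then its expectation is continuous in $\et$, and its averages over independent, identically distributed data converge to the expectation uniformly, in probability. By C6, this applies to $\ell_i$ and $\nabla^2\ell_i$.

By Jensen's inequality and identifiability, $\et_0$ is the only maximizer of the continuous function $E\ell_1$ on the compact set $\bm\Theta$. Uniform convergence therefore gives $\hat\et\to\et_0$ in probability. With probability tending to one, $\hat\et$ lies in a ball about $\et_0$ interior to $\bm\Theta$, and then
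\[
\bm0=\frac1n\nabla l_n(\hat\et)=\bm Z_{n1}+\left[\int_0^1\frac1n\nabla^2l_n\{\et_0+u(\hat\et-\et_0)\}\,du\right](\hat\et-\et_0).
\]
The matrix in brackets tends to $-\bm J$ in probability, and the result follows from C4. \qed

\subsection{Proof of Proposition \ref{cdf}}\label{p-cdf}

(a) Let $\dot g_i$ be the value of $\dot g$ at $\U_i$. The first two derivatives of $1/(1+e^t)$ are bounded by one, so
\[
|\hat g_i-g_i|\le\|\De\|\|\U_i\|,\qquad|\hat g_i-g_i-\dot g_i^T\De|\le\|\De\|^2\|\U_i\|^2 .
\]
Hence $b_n=n^{-1}\sum_i|\hat g_i-g_i|=O_p(n^{-1/2})$, and $\hat\lambda_j=n^{-1}\sum_i\hat w_{ji}$ tends to $\lambda_j>0$ in probability. When $\int\varphi\,dF_j=0$, we have exactly
\begin{equation}\label{exact}
\hat\lambda_j\int\varphi\,dD_j=\frac1n\sum_iw_{ji}\varphi(X_i)+\frac{2j-1}n\sum_i(\hat g_i-g_i)\varphi(X_i).
\end{equation}
The first term has mean zero by \eqref{tower}, so both terms are $O_p(n^{-1/2})$. The second bound above and the law of large numbers for $\dot g_i\varphi(X_i)$ now give \eqref{linear}.

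Next take $j=0$ and $\varphi=I(\cdot\le x)-F_0(x)$ in \eqref{exact}. Then $\hat\lambda_0|D_0(x)|\le|A_n(x)|+b_n$, where $A_n(x)$ is the first term on the right. Since $EA_n(x)^2\le1/n$ for every $x$, Fubini's theorem gives $E\int|A_n|\,dF_1\le n^{-1/2}$. Thus $\int|D_0|\,dF_1=O_p(n^{-1/2})$.

\medskip
(b) Let $m=\lceil n^{3/5}\rceil$. Since $F_j$ is continuous, we can partition the line into intervals $I_1,\ldots,I_m$, each of $F_j$-probability $1/m$. Let $\hat p_k$ be the $\hat F_j$-probability of $I_k$. We first show that
\begin{equation}\label{cells}
\varepsilon_n:=\max_k|m\hat p_k-1|=o_p(1).
\end{equation}

The sum $S_k=\sum_iw_{ji}I(X_i\in I_k)$ has mean $\nu=n\lambda_j/m$. Its terms are independent and lie in $[0,1]$, so their second and fourth central moments are at most $\nu/n$. Therefore $E(S_k-\nu)^4\le\nu+3\nu^2$, and
\[
E\max_k|S_k/\nu-1|^4\le m(\nu^{-3}+3\nu^{-2})=O(n^{-1/5}).
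\]

The functions $\log(1+e^{\pm t})$ have derivatives bounded by one, so
\[
\max_i|\log(\hat w_{ji}/w_{ji})|\le\|\De\|\max_i\|\U_i\|=o_p(1).
\]
Here we used the standard fact that $\max_i\|\U_i\|=o_p(\sqrt n)$, which holds because C6 gives $nP(\|\U\|>c\sqrt n)\to0$ for every $c>0$. Consequently the sums $\hat S_k=\sum_i\hat w_{ji}I(X_i\in I_k)$ also equal $\nu\{1+o_p(1)\}$, uniformly in $k$. Since $\hat p_k=\hat S_k/\sum_l\hat S_l$, this proves \eqref{cells}.

Now let $\varphi$ have bounded variation, and let $\varphi_k=m\int_{I_k}\varphi\,dF_j$ be its average on $I_k$. Then
\[
\int\varphi\,dD_j=\sum_k\varphi_k\Big(\hat p_k-\frac1m\Big)+\sum_k\int_{I_k}(\varphi-\varphi_k)\,d\hat F_j .
\]
The first sum is at most $\varepsilon_n\int|\varphi|\,dF_j$ in absolute value. On $I_k$, $|\varphi-\varphi_k|$ is at most the oscillation of $\varphi$ there, and these oscillations add up to at most $\TV(\varphi)$. So the second sum is at most $(1+\varepsilon_n)\TV(\varphi)/m$ in absolute value. This gives \eqref{key} with $\delta_n=\varepsilon_n+(1+\varepsilon_n)\sqrt n/m=o_p(1)$. We take the larger of the two values for $j=0,1$. \qed

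\subsection{Proof of Theorem \ref{main}}\label{p-main}

By Theorem~\ref{ident}, it suffices to work under the more general hypotheses. Proposition~\ref{mle} gives
\begin{equation}\label{delta}
\De=\bm I_{k_2,k_1}^T\bm J^{-1}\bm Z_{n1}+o_p(n^{-1/2})=O_p(n^{-1/2}),
\end{equation}
so Proposition~\ref{cdf} applies. The functions $h_1,h_4$ have mean zero under $F_1$, and $h_2,h_3$ have mean zero under $F_0$. Hence $E\bm Z_n=\bm0$ by \eqref{tower}, and the central limit theorem gives $\sqrt n\bm Z_n\overset d\to N(\bm0,\bm\Sigma_Z)$. It remains to show that the two estimation errors are $\bm H_1^T\bm Z_n$ and $\bm H_2^T\bm Z_n$, up to $o_p(n^{-1/2})$.

\medskip
(a) By Fubini's theorem and the continuity of $F_1$, $\int D_0\,dF_1=\int(1-F_1)\,dD_0$. Constants integrate to zero against $dD_j$, so expanding $\int(F_0+D_0)\,d(F_1+D_1)$ gives
\[
\widehat{AUC}-AUC=\int h_1\,dD_1+\int h_2\,dD_0+\int D_0\,dD_1 .
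\]
Since $\TV(D_0)\le2$, inequality \eqref{key} and Proposition~\ref{cdf}(a) show that
\[
\left|\int D_0\,dD_1\right|\le\delta_n\left\{\int|D_0|\,dF_1+\frac2{\sqrt n}\right\}=o_p(n^{-1/2}).
\]
Applying \eqref{linear} to the other two terms, we obtain
\[
\widehat{AUC}-AUC=\frac{Z_{n2}+\bm E_1^T\De}\lambda+\frac{Z_{n3}-\bm E_2^T\De}{1-\lambda}+o_p(n^{-1/2}).
\]
By \eqref{delta}, this is $\bm H_1^T\bm Z_n+o_p(n^{-1/2})$.

\medskip
(b) Let $\hat\xi=\hat F_0^{-1}(1-s)$ and $a_j=F_j(\hat\xi)-F_j(\xi)$. The function $I(\cdot\le\hat\xi)-I(\cdot\le\xi)$ has constant sign and variation at most $2$. Substituting it into \eqref{key} gives
\begin{equation}\label{incr}
\big|\hat F_j(\hat\xi)-F_j(\xi)-a_j-D_j(\xi)\big|\le\delta_n(|a_j|+2n^{-1/2}),\qquad j=0,1.
\end{equation}

Since $F_0(\xi)=1-s$, the difference $\hat F_0(\hat\xi)-F_0(\xi)$ lies between zero and the jump of $\hat F_0$ at $\hat\xi$. By \eqref{key} for the indicator of $\{\hat\xi\}$, this jump is at most $2\delta_nn^{-1/2}$. Thus \eqref{incr} with $j=0$ yields
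\[
|a_0+D_0(\xi)|\le\delta_n(|a_0|+4n^{-1/2}).
\]
When $\delta_n\le1/2$, this implies $|a_0|\le2|D_0(\xi)|+4n^{-1/2}$, which is $O_p(n^{-1/2})$ by \eqref{linear}. Hence $a_0=-D_0(\xi)+o_p(n^{-1/2})$.

If $0<F_0(x)<1$, the interval between $F_0^{-1}\{F_0(x)\}$ and $x$ has $F_0$-probability zero. Since $w_{0i}>0$, \eqref{tower} shows that $X$ falls in it with probability zero. Therefore $F_1(x)=1-ROC\{1-F_0(x)\}$. Taking $x=\hat\xi$, we have, with probability tending to one,
\[
a_1=ROC(s)-ROC(s-a_0)=\rho a_0+o_p(n^{-1/2}).
\]
Now \eqref{incr} with $j=1$, followed by \eqref{linear} for $h_3$ and $h_4$, gives
\begin{align*}
\widehat{ROC}(s)-ROC(s)=F_1(\xi)-\hat F_1(\hat\xi)&=\rho D_0(\xi)-D_1(\xi)+o_p(n^{-1/2})\\
&=\rho\,\frac{Z_{n4}-\bm E_3^T\De}{1-\lambda}-\frac{Z_{n5}+\bm E_4^T\De}\lambda+o_p(n^{-1/2}).
\end{align*}
By \eqref{delta}, this is $\bm H_2^T\bm Z_n+o_p(n^{-1/2})$.

Finally, suppose that $f_0(\xi)>0$ and $f_1(\xi)$ exist, and put $x_u=F_0^{-1}(1-u)$. Then $F_0(x_u)=1-u$, and $x_u\to\xi$ as $u\to s$ because $f_0(\xi)>0$. Hence
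\[
\frac{ROC(u)-ROC(s)}{u-s}=\frac{F_1(x_u)-F_1(\xi)}{F_0(x_u)-F_0(\xi)}\longrightarrow\frac{f_1(\xi)}{f_0(\xi)},
\]
which is the stated value of $\rho$. \qed

\begin{thebibliography}{99}\small

\bibitem[Bahadur(1966)]{Bah} Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Annals of Mathematical Statistics}, 37, 577--580.

\bibitem[Baker and Laird(1988)]{BL} Baker, S. G. and Laird, N. M. (1988). Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. \emph{Journal of the American Statistical Association}, 83, 62--69.

\bibitem[Beppu et al.(2022)]{BCMI} Beppu, K., Choi, J., Morikawa, K., and Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.

\bibitem[Dudley(1992)]{Dud} Dudley, R. M. (1992). Fr\'echet differentiability, $p$-variation and uniform Donsker classes. \emph{Annals of Probability}, 20, 1968--1982.

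\bibitem[Ghosh(1971)]{Gho} Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics}, 42, 1957--1961.

\bibitem[Hsieh and Turnbull(1996)]{HT} Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \emph{Annals of Statistics}, 24, 25--40.

\bibitem[Hsu and Lieli(2021)]{HL} Hsu, Y.-C. and Lieli, R. P. (2021). Inference for ROC curves based on estimated predictive indices. arXiv:2112.01772.

\bibitem[Hu et al.(2024)]{HYL} Hu, D., Yu, T., and Li, P. (2024). Receiver operating characteristic curve analysis with non-ignorable missing disease status. arXiv:2411.17402.

\bibitem[Huber(1967)]{Hub} Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium}, 1, 221--233.

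\bibitem[Liu and Zhou(2010)]{LZ} Liu, D. and Zhou, X.-H. (2010). A model for adjusting for nonignorable verification bias in estimation of the ROC curve and its area with likelihood-based approach. \emph{Biometrics}, 66, 1119--1128.

\bibitem[Liu et al.(2019)]{LLQ} Liu, Y., Li, P., and Qin, J. (2019). Full-semiparametric-likelihood-based inference for non-ignorable missing data. arXiv:1908.01260.

\bibitem[Newey and McFadden(1994)]{NM} Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, 4, 2111--2245.

\bibitem[Pakes and Pollard(1989)]{PP} Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica}, 57, 1027--1057.

\bibitem[Stute(1982)]{Stu} Stute, W. (1982). The oscillation behavior of empirical processes. \emph{Annals of Probability}, 10, 86--107.

\bibitem[To Duc et al.(2016)]{TCA} To Duc, K., Chiogna, M., and Adimari, G. (2016). Estimation of the volume under the ROC surface in presence of nonignorable verification bias. arXiv:1610.08805.

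\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wendler(2010)]{Wen} Wendler, M. (2010). Bahadur representation for $U$-quantiles of dependent data. arXiv:1004.2581.

\bibitem[Yu et al.(2018)]{YKP} Yu, W., Kim, J. K., and Park, T. (2018). Estimation of area under the ROC curve under nonignorable verification bias. \emph{Statistica Sinica}, 28, 2149--2166.

\end{thebibliography}
\end{document}
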